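# Statistical and Computational Limits of Functional Thresholding for Sparse Covariance Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entrywise thresholding is rate optimal for sparse covariance matrices. We show that this fails for sparse covariance functions when the curves are partially observed. Suppose that $p$ curves of smoothness $r$ are measured with error at $L$ random points on each of $n$ subjects, and that each row of the covariance function has at most $s$ nonzero entries. We prove that the minimax rate in operator norm is
$$s(\log p/n)^{1/2}+\{s/(nL)\}^{r/(2r+1)}.$$
Among estimators that treat each pair of curves separately, the optimal rate contains the further term $\{s^2\sqrt{\log p}/(nL)\}^{2r/(4r+1)}$, which can be larger by a power of $n$. A debiased functional thresholding rule attains this second rate. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves on it by a power of $n$. Discrete sampling thus creates a gap between statistical and computational limits that is absent for fully observed curves. The results cover every $L\ge2$ and extend to approximately sparse covariance functions.

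*Keywords:* Computational lower bound; Functional sparsity; High-dimensional functional data; Minimax rate; Partially observed functional data; Phase transition.

## 1 Introduction

Dimension reduction for a large collection of random curves usually starts from an estimate of their covariance function. Let $\mathbf X_i=(X_{i1},\dots,X_{ip})^{\rm T}$, $i=1,\dots,n$, be independent copies of a centered vector of random functions on $[0,1]$. Write $\Sigma=(\Sigma_{jk})_{p\times p}$, where $\Sigma_{jk}(u,v)=\mathrm{cov}\{X_{ij}(u),X_{ik}(v)\}$. We observe the locations $U_{ijl}$ and the values
$$Z_{ijl}=X_{ij}(U_{ijl})+\varepsilon_{ijl},\qquad l=1,\dots,L.\tag{1}$$
We take $p$ larger than $n$ and suppose that each row of $\Sigma$ has at most $s$ nonzero entries.

Fang, Guo and Qiao (2022) introduced functional thresholding for this problem. They smooth and standardize each entry and then threshold it according to its Hilbert–Schmidt norm. Their bound, in the functional matrix $\ell_1$ norm, is of order $s(\log p/n)^{1/2}$ for fully observed curves. Under (1), it is $s$ times an assumed bound on the largest error of an entry. Guo et al. (2025) supplied such entrywise bounds for local linear smoothers, and Li et al. (2025) studied dependent curves. For scalar data, multiplying the entrywise error by $s$ loses nothing: Cai and Zhou (2012) proved that the result is minimax even in operator norm.

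For partially observed curves, minimax theory is available when $p=1$ (Cai and Yuan, 2010; Gupta and Sriperumbudur, 2026; Yan and Yao, 2026). Al-Ghattas et al. (2024) obtained lower bounds for one fully observed field whose covariance is sparse in $(u,v)$. To our knowledge, the optimal rate for a sparse $\Sigma$ under (1) has not been determined, nor whether thresholding attains it.

We answer both questions for the operator norm, which controls the eigenvalues and eigenspaces used in multivariate functional principal component analysis. Write $t=\log p$. For curves of smoothness $r>1/2$, define
$$\rho_1=s\Big(\frac tn\Big)^{1/2},\qquad \rho_2=\Big(\frac{s}{nL}\Big)^{\frac r{2r+1}},\qquad \rho_3=\Big(\frac{s^2\sqrt t}{nL}\Big)^{\frac{2r}{4r+1}},\tag{2}$$
and let $\rho_*=\max(\rho_1,\rho_2)$ and $\rho_{\rm E}=\max(\rho_1,\rho_2,\rho_3)$. We prove the following.

1. The minimax rate is $\rho_*$.
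2. The optimal rate among entrywise estimators is $\rho_{\rm E}$, whatever smoother, standardization or thresholding rule is used.
3. Under the hypergraphic planted clique conjecture, $\rho_{\rm E}$ is also optimal among all polynomial-time estimators, up to subpolynomial factors.

The first two statements are unconditional and sharp up to constants. For example, take $r=1$, $L=2$, $s=n^{1/4}$ and $p$ polynomial in $n$, and ignore logarithms. Multiplying the best possible entrywise error by $s$ gives $n^{-1/12}$. The best thresholding rule attains $n^{-1/5}$. The minimax rate is $n^{-1/4}$, the same as for fully observed curves.

Both upper bounds rest on an inequality that holds simultaneously for all masks of bounded degree. Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) treated a fixed mask. Computational barriers are known for sparse principal components (Berthet and Rigollet, 2013) and tensors (Zhang and Xia, 2018). The barrier found here is caused by the sampling scheme and disappears when $L$ is large.

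Section 2 constructs the estimators. Section 3 gives the two optimal rates and their phase transitions. Section 4 treats computation, and Section 5 treats approximate sparsity. The proofs are in the Supplementary Material, which follows the references.

## 2 Methodology

### 2.1 A pilot estimator

We write $\|\cdot\|$ for the norm of a vector or function and for the operator norm of a matrix or kernel. In particular, $\Sigma$ acts on $L_2[0,1]^p$. The Hilbert–Schmidt and Frobenius norms are $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\rm F}$. For an array $W=(W_{jk})$, let $\|W\|_1$ be the largest row or column sum of the $\|W_{jk}\|_{\mathcal S}$. Let $\phi_1\equiv1,\phi_2,\dots$ be the trigonometric basis, so that $|\phi_a|\le\sqrt2$. We identify a kernel with its matrix of coefficients.

Put $\ell=\lfloor\min(L,n)/2\rfloor$ and
$$\xi_{ija}=\frac1\ell\sum_{l=1}^{\ell}Z_{ijl}\phi_a(U_{ijl}),\qquad \xi'_{ija}=\frac1\ell\sum_{l=\ell+1}^{2\ell}Z_{ijl}\phi_a(U_{ijl}).$$
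Given a target accuracy $\rho$, choose $D=2^J$ with $\rho^{-1/r}/2<D\le\rho^{-1/r}$. Let $I_\mu=\{a:2^\mu\le a<2^{\mu+1}\}$ for $\mu\ge0$, and let
$$\mathcal H=\bigcup_{\mu+\nu\le J}I_\mu\times I_\nu$$
be the usual hyperbolic cross. The pilot estimator $S=(S_{jk})$ is
$$S_{jk}(u,v)=\sum_{(a,b)\in\mathcal H}\Big(\frac1n\sum_{i=1}^n\xi_{ija}\xi'_{ikb}\Big)\phi_a(u)\phi_b(v).$$
If $H$ denotes entrywise projection onto the coefficients in $\mathcal H$, then $\mathbb ES=H\Sigma$.

### 2.2 Joint estimation

Let $\mathcal G_s$ consist of the sets $G\subset\{1,\dots,p\}^2$ with at most $s$ elements in each row and each column. Let $W_G$ be $W$ with its entries outside $G$ set to zero, and define the norm
$$\|W\|_{(s)}=\max_{G\in\mathcal G_s}\|W_G\|.$$
Compute $S$ with $\rho=\rho_*$. The joint estimator is a measurable choice of
$$\widehat\Sigma^{\rm J}\in\arg\min\big\{\|S-W\|_{(2s)}:\ W=HW,\ W=W_G\text{ for some }G\in\mathcal G_s\big\}.\tag{3}$$
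This criterion responds to many weak entries that together have a large operator norm.

### 2.3 Debiased functional thresholding

The norm of a smoothed entry includes the norm of its noise. We remove this contribution by taking inner products of independent averages, as in high-dimensional mean testing (Bai and Saranadasa, 1996).

Compute $S$ with $\rho=\rho_{\rm E}$. Also compute its versions $S^{(1)}$ and $S^{(2)}$ from two disjoint sets of $\lfloor n/2\rfloor$ subjects. Let $T_{jk}^{\mu\nu}$ be the inner product of the coefficients of $S^{(1)}_{jk}$ and $S^{(2)}_{jk}$ in $I_\mu\times I_\nu$. Let $\widehat N_{jk}$ be the operator norm of the $(J+1)\times(J+1)$ matrix with entries $\{\max(T_{jk}^{\mu\nu},0)\}^{1/2}$. Define
$$\widehat\Sigma^{\rm E}_{jk}=S_{jk}\,I(\widehat N_{jk}>\lambda),\qquad\lambda=\delta\rho_{\rm E}/s,\tag{4}$$
where $\delta\ge1$ is a sufficiently large constant. This estimator is computable in polynomial time.

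Either estimator can be symmetrized without increasing its error. Taking the positive part afterwards at most doubles the error.

## 3 Theoretical properties

Let $x_{ija}=\langle X_{ij},\phi_a\rangle$. Fix $r>1/2$ and $\beta>1$, and put $\kappa=1+\max\{8r,\,20r/(2r-1)\}$.

**Condition 1.** We have $L\ge2$. The $U_{ijl}$ are independent and uniform on $[0,1]$, and the $\varepsilon_{ijl}$ are independent $N(0,1)$ variables. Curves, locations and errors are mutually independent.

**Condition 2.** For every finitely supported real array $(g_{ja})$,
$$\mathbb E\exp\Big(\sum_{j,a}g_{ja}a^rx_{ija}\Big)\le\exp\Big(\frac12\sum_{j,a}g_{ja}^2\Big).$$

**Condition 3.** We have $p\ge n^\beta$, $s\ge2$ and $s^2(\log p)^\kappa\le n$.

Condition 2 is the functional counterpart of the sub-Gaussian condition of Cai and Zhou (2012). It implies $\Sigma\preceq I_p\otimes K$, where $K=\sum_aa^{-2r}\phi_a\otimes\phi_a$, and for centered Gaussian curves the two are equivalent. The block banded simulation model of Fang, Guo and Qiao (2022) satisfies it with $r=1$ after rescaling. Condition 3 lets $p$ grow exponentially in a small power of $n$. It lets $s$, which need not be an integer, approach $n^{1/2}$ up to powers of $\log p$.

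Let $\mathcal P(s)$ be the class of laws that satisfy Condition 2 and have at most $s$ nonzero entries in each row of $\Sigma$. Define
$$R(\widehat\Sigma)=\sup_{\mathcal P(s)}\big(\mathbb E\|\widehat\Sigma-\Sigma\|^2\big)^{1/2}.$$
All statements are for sufficiently large $n$. Unless indicated otherwise, implied constants depend only on $r$ and $\beta$.

**Theorem 1.** *Under Conditions 1–3,*
$$\inf_{\widehat\Sigma}R(\widehat\Sigma)\asymp R(\widehat\Sigma^{\rm J})\asymp s\Big(\frac{\log p}n\Big)^{1/2}+\Big(\frac s{nL}\Big)^{\frac r{2r+1}}.$$

The proof also shows that $\rho_1$ is the minimax rate for fully observed curves.

Call an estimator *entrywise* if each $\widehat\Sigma_{jk}$ is a function of the observations on components $j$ and $k$ alone. The function may depend on $j$, $k$ and all the parameters of the class. The adaptive and universal estimators of Fang, Guo and Qiao (2022), binned or not, are entrywise for any deterministic choice of tuning parameters. So is (4).

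**Theorem 2.** *Under Conditions 1–3,*
$$\inf_{\widehat\Sigma\ \mathrm{entrywise}}R(\widehat\Sigma)\asymp R(\widehat\Sigma^{\rm E})\asymp s\Big(\frac{\log p}n\Big)^{1/2}+\Big(\frac s{nL}\Big)^{\frac r{2r+1}}+\Big(\frac{s^2\sqrt{\log p}}{nL}\Big)^{\frac{2r}{4r+1}}.$$

To see where the third term comes from, consider an $s\times s$ block of equal entries $(\theta/s)f\otimes\phi_1$, where $f$ is a unit vector in the span of the first $D$ basis functions. The block has operator norm $\theta$, and smoothness permits $\theta\asymp D^{-r}$. One entry can be detected only if $(\theta/s)^2\gtrsim\sqrt{Dt}/(nL)$. Balancing these two relations gives $\rho_3$. A joint procedure can instead use the fact that the entries point in a common direction.

For bounded $L$, $p$ polynomial in $n$ and $s=n^b$, the ratio $\rho_{\rm E}/\rho_*$ grows as a power of $n$ throughout the range
$$\frac1{4r+3}<b<\frac12.$$

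The theorems also locate the transition from sparse to dense sampling. Put
$$L_*=\frac1{st}\Big(\frac n{s^2t}\Big)^{1/(2r)},\qquad L_{\rm E}=\frac1{\sqrt t}\Big(\frac n{s^2t}\Big)^{1/(4r)}.$$
The fully observed rate is attainable if and only if $L\gtrsim L_*$. It is attainable entrywise if and only if $L\gtrsim\max(L_*,L_{\rm E})$. In particular, when $s\ge n^{1/(2r+2)}$, two measurements per curve already give the fully observed rate. Entrywise methods then still need about $(n/s^2)^{1/(4r)}$ measurements.

The estimators use $r$ and $s$ for tuning. We do not study adaptation to these parameters or to components with very different variances.

## 4 Limits of fast computation

The search in (3) is combinatorial, so it is natural to ask for a fast joint estimator with the same accuracy.

In the hypergraphic planted clique problem, one observes an $m$-uniform hypergraph on $N$ vertices. Under the null, hyperedges are present independently with probability $1/2$. Under the alternative, all hyperedges within a uniformly chosen set of $k_N$ vertices are added. We use a weak form of the conjecture of Zhang and Xia (2018) and Luo and Zhang (2020).

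**Conjecture (HPC).** For every fixed $m\ge2$ and $\eta\in(0,1/2)$, with $k_N=\lfloor N^{1/2-\eta}\rfloor$, no randomized polynomial-time test has both error probabilities tending to zero.

This average-case conjecture is distinct from the worst-case hyperclique hypothesis refuted by Fischer (2026). Tests and estimators may use real arithmetic and draw uniform and Gaussian variables; Ma and Wu (2015) discuss discretization. An estimator runs in polynomial time if its coefficients with indices $a,b\le D$ can be computed in time polynomial in $n$, $p$, $L$ and $D$.

**Theorem 3.** *Assume the HPC conjecture and Conditions 1–3. Let $p\le n^{O(1)}$ and $L=n^{a_0+o(1)}$ be computable in time polynomial in $n$, and let $s=n^{b_0+o(1)}$, where $a_0\ge0$ and $0<b_0<1/2$. Then, for every $\epsilon>0$, no randomized polynomial-time estimator satisfies $R(\widehat\Sigma)=O(n^{-\epsilon}\rho_{\rm E})$.*

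Thus (4) has the best exponent available to efficient methods. The statement includes methods that share information between entries, for example through cross-validation or estimated principal components.

## 5 Approximately sparse covariance functions

For $0<q<1$, let $\mathcal P_q(s_0)$ be the class of laws satisfying Condition 2 and $\max_j\sum_k\|\Sigma_{jk}\|_{\mathcal S}^q\le s_0$.

**Theorem 4.** *Assume Conditions 1 and 2, $p\ge n^\beta$, $s_0\ge2$ and $s_0^2t^\kappa\le n^{1-q}$. Over $\mathcal P_q(s_0)$, the minimax rate is the larger of the first two of*
$$s_0\Big(\frac tn\Big)^{\frac{1-q}2},\qquad\Big\{\frac{s_0}{(nL)^{1-q}}\Big\}^{\frac r{2r+1-q(r+1)}},\qquad\Big\{s_0^2\Big(\frac{\sqrt t}{nL}\Big)^{1-q}\Big\}^{\frac{2r}{4r+1-q}},\tag{5}$$
*and the optimal entrywise rate is the largest of the three. Constants may also depend on $q$. The rates are attained by (3) and (4), with $s$ solving $s^{1-q}\rho(s)^q=s_0$ for $\rho=\rho_*$ and $\rho=\rho_{\rm E}$, respectively. Theorem 3 holds over $\mathcal P_q(s_0)$ with the latter value of $s$.*

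A polynomial gap therefore occurs even for bounded $s_0$ and $L$, with $p$ polynomial in $n$, as soon as $q>1/(2r+1)$.

# Supplementary Material

Section A contains the concentration results. Section B proves Theorems 1 and 2, and Section C proves Theorems 3 and 4.

## A Technical lemmas

Let $\rho$ be $\rho_*$ or $\rho_{\rm E}$, with $D$ as in Section 2.1. If $L\ge n$, then $\rho_1^{2+1/r}\ge s^2t/n^2$ shows that $\rho_*=\rho_{\rm E}=\rho_1$. For the upper bounds we may therefore assume $L\le n$, so that $\ell\asymp L$.

Condition 3 gives $n^{-1/2}\le\rho\le(s^2t/n)^{1/4}\le t^{-(\kappa-1)/4}$. Together with (2) and the choice of $\kappa$, this yields
$$D^{-r}\lesssim\rho,\qquad\frac{s(D+st)}{nL}\le2\rho^2,\qquad t^2\lesssim D,\qquad t^5D\le\rho^{-2}\le n.\tag{S.1}$$
Also $|\mathcal H|\le2(J+1)D\lesssim tD$, and all indices in $\mathcal H$ are less than $2D$.

We use two published inequalities. For independent centered elements $Y_i$ of a separable Hilbert space and $t\ge2$, Proposition 3.1 of Giné, Latała and Zinn (2000) gives
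$$\Big\|\sum_iY_i\Big\|_{L^t}\lesssim\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^{1/2}+\sqrt t\sup_{\|h\|\le1}\Big(\sum_i\mathbb E\langle Y_i,h\rangle^2\Big)^{1/2}+t\Big\|\max_i\|Y_i\|\Big\|_{L^t},\tag{S.2}$$
where $\|Y\|_{L^t}=(\mathbb E\|Y\|^t)^{1/t}$. Since $t=\log p$, a maximum over $p^{O(1)}$ variables costs only a constant factor in $L^t$. For independent positive semidefinite $d\times d$ matrices $Q_i$, Theorem A.1 of Chen, Gittens and Tropp (2012) gives
$$\mathbb E\Big\|\sum_iQ_i\Big\|\lesssim\Big\|\sum_i\mathbb EQ_i\Big\|+\log(2d)\,\mathbb E\max_i\|Q_i\|.\tag{S.3}$$
Applied to block diagonal matrices, (S.3) also bounds a maximum of such norms.

Given the locations, each $Z_{ijl}$ is sub-Gaussian with bounded parameter, by Condition 2 and $\sum_aa^{-2r}<\infty$. Hence $Z_*=\max|Z_{ijl}|$ satisfies $\mathbb EZ_*^8\lesssim t^4$. Let $\zeta$ be any finite vector of distinct standardized scores $b^rx_{ikb}$ of subject $i$. Conditioning on the locations and using the Cauchy–Schwarz inequality gives, for any matrix or kernel $h$ and $l\ne l'$,
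$$\mathbb E\Big[Z_{ijl}^2\Big\{\sum_{a,e}h_{ae}\phi_a(U_{ijl})\zeta_e\Big\}^2\Big]\lesssim\|h\|_{\rm F}^2,\qquad\mathbb E\big\{Z_{ijl}^2Z_{ikl'}^2h(U_{ijl},U_{ikl'})^2\big\}\lesssim\|h\|_{\mathcal S}^2.\tag{S.4}$$

The Schur test bounds the norm of a block matrix by the largest row or column sum of the norms of its blocks. We also use, for $G\in\mathcal G_s$,
$$\|W_G\|\le\sqrt s\,\max_j\big\|(W_{jk})_{k:(j,k)\in G}\big\|.\tag{S.5}$$
Indeed, $\|W_Gv\|^2$ is at most the squared maximum times $\sum_{(j,k)\in G}\|v_k\|^2\le s\|v\|^2$.

The first lemma splits a masked matrix into a part with short rows and a part with short columns. Le, Levina and Vershynin (2017) used a related decomposition for random graphs.

**Lemma A1.** *Let $W$ be a random $p\times p$ array of $d\times d$ matrices. Suppose that, for all unit vectors $f_j,g_k$, all real matrices $c=(c_{jk})$ and all $x>0$,*
$$\mathbb P\Big\{\Big|\sum_{j,k}c_{jk}f_j^{\rm T}W_{jk}g_k\Big|>v_1\|c\|_{\rm F}\sqrt x+v_2\big\|(|c_{jk}|)\big\|\,x\Big\}\le2e^{-x}.$$
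*Then, with $M=d+s\log p$,*
$$\big(\mathbb E\|W\|_{(s)}^2\big)^{1/2}\lesssim v_1\sqrt{sM}+v_2sM.$$

**Proof.** Let $\mathcal N$ be a $1/4$-net of the unit sphere in $\mathbb R^d$ with at most $9^d$ points. Write $w_{jk}=f_j^{\rm T}W_{jk}g_k$. The norm $\|W_G\|$ is the supremum of $\|w_G\|$ over all unit $f_j,g_k$. Approximating these vectors by net points changes $w_G$ by at most $\|W_G\|/2$ in norm. It is therefore enough to bound $\|w_G\|$ for $f_j,g_k\in\mathcal N$.

A configuration of size $N$ consists of:

- row and column sets $A,B$ with $|A|+|B|=N$;
- net vectors $(f_j)_{j\in A}$ and $(g_k)_{k\in B}$;
- a mask $G\in\mathcal G_s$ contained in $A\times B$;
- a matrix $c$ supported on $G$, in which every nonempty row, or else every nonempty column, belongs to a fixed $1/2$-net of the unit sphere on its allowed coordinates.

There are at most $e^{CNM}$ configurations of size $N$. Each has $\|c\|_{\rm F}\le\sqrt N$ and, by (S.5), $\|(|c_{jk}|)\|\le\sqrt s$. For $y\ge1$, apply the hypothesis with $x=N(CM+y)$ and sum over $N$. With probability at least $1-4e^{-y}$, every configuration satisfies
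$$\Big|\sum c_{jk}w_{jk}\Big|\le N\eta,\qquad\eta=v_1\sqrt{CM+y}+v_2\sqrt s\,(CM+y).$$

On this event, fix $G$ and the net vectors. In any $A\times B$ submatrix of $w_G$, the row norms sum to at most $2N\eta$, and so do the column norms. Some row or column of the submatrix thus has norm at most $4\eta$. Starting from the whole matrix, remove such a row or column repeatedly. This gives $w_G=w'+w''$, where both parts are supported on $G$, and the rows of $w'$ and the columns of $w''$ have norm at most $4\eta$. By (S.5), $\|w_G\|\le8\sqrt s\,\eta$. Integration over $y$ finishes the proof. $\square$

**Lemma A2.** *Under Conditions 1–3, $\|\Sigma-H\Sigma\|\lesssim\rho$ and $\mathbb E\|S-H\Sigma\|_{(3s)}^2\lesssim\rho^2$.*

**Proof.** Group the coordinates of all $p$ components by frequency level. Since $0\preceq\Sigma\preceq I_p\otimes K$, the $(\mu,\nu)$ block of $\Sigma$ has norm at most $2^{-r(\mu+\nu)}$. The Schur test over $\mu+\nu>J$ gives $\|\Sigma-H\Sigma\|\lesssim D^{-r}\lesssim\rho$.

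For the second claim we write $s$ for $\lfloor3s\rfloor$, which affects only constants, and put $M=2D+st$. Let $\eta_{ij}=\xi_{ij}-x_{ij}$ and $\eta'_{ij}=\xi'_{ij}-x_{ij}$ be vectors indexed by $a<2D$, and write $\phi=(\phi_a)_{a<2D}$. Then $S-H\Sigma=W^{(1)}+\dots+W^{(4)}$, where the $(j,k)$ entries are the projections onto $\mathcal H$ of
$$\frac1n\sum_ix_{ij}x_{ik}^{\rm T}-\Sigma_{jk},\qquad\frac1n\sum_i\eta_{ij}x_{ik}^{\rm T},\qquad\frac1n\sum_ix_{ij}\eta_{ik}'^{\rm T},\qquad\frac1n\sum_i\eta_{ij}\eta_{ik}'^{\rm T}.$$

Given the curves, the vectors $Z_{ijl}\phi(U_{ijl})$ are independent with means $x_{ij}$. By symmetrization, at the cost of a constant in the second moment of any seminorm, we may replace $\eta_{ij}$ by
$$\ell^{-1}\sum_{l\le\ell}e_{ijl}Z_{ijl}\phi(U_{ijl}),$$
where the $e_{ijl}$ are independent signs. The same holds for $\eta'_{ij}$. In $W^{(4)}$ we make the two replacements successively, conditioning each time on the other half of the measurements.

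*The term $W^{(1)}$.* Minkowski's inequality and Condition 2 give $\|X_{ij}\|_{L^y}\lesssim\sqrt y$ for $y\ge2$. By (S.2), each $\|W^{(1)}_{jk}\|_{\mathcal S}$ has $L^t$ norm $\lesssim\sqrt{t/n}+t^2/n\lesssim\sqrt{t/n}$. The Schur test yields $\mathbb E\|W^{(1)}\|_{(s)}^2\lesssim s^2t/n\lesssim\rho^2$.

*The terms $W^{(2)}$ and $W^{(3)}$.* Split the columns of $W^{(2)}$ by frequency $b$. For a set $\mathcal I$ of $s$ components, put $\zeta_{i\mathcal Ib}=(b^rx_{ikb})_{k\in\mathcal I}$. By (S.5),
$$\|W^{(2)}\|_{(s)}^2\le s\sum_bb^{-2r}\max_{j,\mathcal I}\Big\|\frac1n\sum_i\eta_{ij}\zeta_{i\mathcal Ib}^{\rm T}\Big\|^2.$$
Symmetrize and condition on everything except the signs. A bilinear form of the last matrix in two unit vectors is then sub-Gaussian with variance proxy $V_b/(n\ell)$, where
$$V_b=\max_{j,\mathcal I}\Big\|\frac1{n\ell}\sum_i\sum_{l\le\ell}Z_{ijl}^2\,\phi(U_{ijl})\phi(U_{ijl})^{\rm T}\otimes\zeta_{i\mathcal Ib}\zeta_{i\mathcal Ib}^{\rm T}\Big\|.$$
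A union bound over $j$, $\mathcal I$ and $1/4$-nets bounds the conditional expectation of the squared maximum by $CMV_b/(n\ell)$.

We bound $\mathbb EV_b$ by applying (S.3) across subjects. The mean has bounded norm by (S.4). The logarithm of the dimension is $O(st)$, and the expected largest summand is $O(Dst^2/n)$. Thus
$$\mathbb EV_b\lesssim1+Ds^2t^3/n\lesssim1+t^2D\rho^2\lesssim1.$$
Summing over $b$ gives $\mathbb E\|W^{(2)}\|_{(s)}^2\lesssim sM/(n\ell)\lesssim\rho^2$. The bound for $W^{(3)}$ follows by transposition.

*The term $W^{(4)}$.* For unit vectors $f_j,g_k$, put $h_{jk}=\sum_{(a,b)\in\mathcal H}f_{ja}g_{kb}\,\phi_a\otimes\phi_b$. Then $\|h_{jk}\|_{\mathcal S}\le1$ and $\|h_{jk}\|_\infty\le2|\mathcal H|^{1/2}$. After symmetrization, $\sum c_{jk}f_j^{\rm T}W^{(4)}_{jk}g_k$ is a bilinear form in two independent sign vectors. Its matrix $\Psi$ is block diagonal in $i$, with entries
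$$(n\ell^2)^{-1}c_{jk}Z_{ijl}Z_{ikl'}h_{jk}(U_{ijl},U_{ikl'}),\qquad l\le\ell<l'\le2\ell.$$
Consequently
$$\|\Psi\|_{\rm F}^2\le\frac{V\|c\|_{\rm F}^2}{n\ell^2},\qquad\|\Psi\|\le\frac{2Z_*^2|\mathcal H|^{1/2}}{n\ell}\,\big\|(|c_{jk}|)\big\|,$$
where
$$V=\max_{j,k}\ \sup_{h=Hh,\ \|h\|_{\mathcal S}\le1}\ \frac1{n\ell^2}\sum_{i,l,l'}Z_{ijl}^2Z_{ikl'}^2h(U_{ijl},U_{ikl'})^2.$$
By (S.3), (S.4) and (S.1), $\mathbb EV\lesssim1+t^3|\mathcal H|/n\lesssim1$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the bilinear form by $C(\|\Psi\|_{\rm F}\sqrt x+\|\Psi\|x)$ with conditional probability at least $1-2e^{-x}$. Applying Lemma A1 conditionally and then taking expectations gives
$$\big(\mathbb E\|W^{(4)}\|_{(s)}^2\big)^{1/2}\lesssim\Big(\frac{sM}{n\ell^2}\Big)^{1/2}+t^{3/2}D^{1/2}\frac{sM}{n\ell}\lesssim\rho+t^{3/2}D^{1/2}\rho^2\lesssim\rho.\qquad\square$$

For $\mu+\nu\le J$, let $\sigma_{jk}^{\mu\nu}$ be the vector of coefficients of $\Sigma_{jk}$ in $I_\mu\times I_\nu$, and set it to zero otherwise. Let $N_{jk}$ be the operator norm of the matrix $(\|\sigma_{jk}^{\mu\nu}\|)_{\mu,\nu}$. Then
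$$\|H\Sigma_{jk}\|\le N_{jk}\le\|\Sigma_{jk}\|_{\mathcal S}.\tag{S.6}$$

**Lemma A3.** *Under Conditions 1–3 with $\rho=\rho_{\rm E}$, we have $\max_{j,k}|\widehat N_{jk}-N_{jk}|\lesssim\rho_{\rm E}/s$ with probability at least $1-p^{-10}$.*

**Proof.** Fix $j,k$ and $\mu+\nu\le J$. Put $d=2^{\mu+\nu}\le D$ and $\sigma=\sigma_{jk}^{\mu\nu}$. Let $Y_i\in\mathbb R^d$ have coordinates $\xi_{ija}\xi'_{ikb}$ for $(a,b)\in I_\mu\times I_\nu$, so that $\mathbb EY_i=\sigma$. Let $\Gamma_0$ be the second moment matrix of the corresponding vector $(x_{ija}x_{ikb})$.

Expand $Y_i$ into four terms as in Lemma A2 and condition on the curves. By (S.4) and Condition 2,
$$\mathrm{cov}(Y_i)\preceq C(\Gamma_0+L^{-1}I),\qquad\mathrm{tr}\,\Gamma_0\lesssim d^{1-2r}.$$
Symmetrization and Khintchine's inequality give $\|\eta_{ija}\|_{L^{2t}}\lesssim t/\sqrt L$. Hence $\|Y_i\|_{L^t}\lesssim t^2(1+\sqrt{d/L})$.

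Put $\Gamma=\Gamma_0+(L^{-1}+t^5/n)I$, and let $E_1,E_2$ be the errors of the two half-sample means. For every fixed matrix $A$, (S.2) gives
$$\|AE_1\|_{L^t}\lesssim n^{-1/2}\big(\|A\Gamma^{1/2}\|_{\rm F}+\sqrt t\,\|A\Gamma^{1/2}\|\big).\tag{S.7}$$
The last term of (S.2) has been absorbed here, because $t^5(1+d/L)/n\le t^5/n+1/L$. The same bound holds for $E_2$.

With $\alpha=\min(2r-1,1/2)$, the inequality $t^5/n\le1/d$ implies
$$\frac{\sqrt t\,\|\Gamma\|_{\rm F}+t\|\Gamma\|}n\lesssim\tau_{\mu\nu}^2:=\frac{t\,d^{-\alpha}}n+\frac{\sqrt{dt}+t}{nL}.$$
Taking $A=\sigma^{\rm T}$ in (S.7) gives $\|\langle\sigma,E_1+E_2\rangle\|_{L^t}\lesssim\|\sigma\|\tau_{\mu\nu}$. Taking first $A=E_2^{\rm T}$, conditionally on $E_2$, and then $A=\Gamma^{1/2}$ gives $\|\langle E_1,E_2\rangle\|_{L^t}\lesssim\tau_{\mu\nu}^2$.

There are at most $p^3$ choices of $(j,k,\mu,\nu)$. By Markov's inequality, with probability at least $1-p^{-10}$ all of them satisfy
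$$\big|T_{jk}^{\mu\nu}-\|\sigma\|^2\big|\lesssim\|\sigma\|\tau_{\mu\nu}+\tau_{\mu\nu}^2.$$
Considering the cases $\|\sigma\|\ge\tau_{\mu\nu}$ and $\|\sigma\|<\tau_{\mu\nu}$ separately, we obtain $|\{\max(T_{jk}^{\mu\nu},0)\}^{1/2}-\|\sigma\||\lesssim\tau_{\mu\nu}$. The Schur test now gives
$$|\widehat N_{jk}-N_{jk}|\lesssim\max_\mu\sum_{\nu\le J-\mu}\tau_{\mu\nu}\lesssim\sqrt{\frac tn}+\frac{(Dt)^{1/4}+(J+1)\sqrt t}{\sqrt{nL}}.$$
Since $t^2\lesssim D$, we have $(J+1)\sqrt t\lesssim(Dt)^{1/4}$. Finally, $\rho_{\rm E}\ge\rho_3$ implies $s^2\sqrt{Dt}/(nL)\le\rho_{\rm E}^2$. $\square$

## B Proofs of the optimal rates

We prove both upper bounds under the weaker sparsity assumption
$$\|\Sigma-\Sigma_{G_0}\|_1\le\rho\quad\text{for some }G_0\in\mathcal G_s.\tag{S.8}$$

For the lower bounds, $c>0$ denotes a sufficiently small constant, and $D$ is chosen afresh in each argument. We use the following Gaussian model. Let $P\le p/2$, let $A,B\subset\{1,\dots,P\}$, and let $y_1,\dots,y_P$ be independent standard normal variables. For one subject, set
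$$X_j=\tfrac12y_j\phi_1\quad(j\le P),\qquad X_{P+k}=|A|^{-1/2}\Big(\sum_{j\in A}y_j\Big)f_k\quad(k\in B),\tag{S.9}$$
and let all other curves vanish. Put $\theta^2=\sum_{k\in B}\|f_k\|^2$. This law belongs to $\mathcal P(s)$ if
$$|A|+|B|\le s,\qquad f_k\in\mathrm{span}(\phi_1,\dots,\phi_D),\qquad\theta\le D^{-r}/2.\tag{S.10}$$
Indeed, the linear form in Condition 2 then has variance at most $\sum g_{ja}^2/2$.

For $j\in A$ and $k\in B$ we have $\Sigma_{P+k,j}=f_k\otimes\phi_1/(2|A|^{1/2})$. The cross-covariance between the two groups has operator norm $\theta/2$. It maps the unit vector $u_A=|A|^{-1/2}(I(j\in A)\phi_1)_j$ to $(f_k/2)_{k\in B}$. We call (S.9) with all $f_k=0$ the null model.

**Proof of Theorem 1.** *Upper bound.* The array $W_0=H\Sigma_{G_0}$ is feasible in (3), and $\widehat\Sigma^{\rm J}-W_0$ is supported on a member of $\mathcal G_{2s}$. By (S.8) and the Schur test,
$$\|\widehat\Sigma^{\rm J}-W_0\|\le\|\widehat\Sigma^{\rm J}-W_0\|_{(2s)}\le2\|S-W_0\|_{(2s)}\le2\|S-H\Sigma\|_{(2s)}+2\rho_*.$$
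Also $\|W_0-\Sigma\|\le\rho_*+\|\Sigma-H\Sigma\|$. Lemma A2 gives the claim.

*The lower bound $\rho_1$.* Let $s>3$. Cai and Zhou (2012, Theorem 2 and its proof, equations (19)–(22)) construct the following family under conditions implied by Condition 3. Its members are covariance matrices with unit diagonal, norm at most 2, at most $s$ nonzero entries per row, and off-diagonal entries bounded by $\sqrt{t/n}$. The minimax mean squared operator norm error over the family, from $n$ Gaussian observations, is at least a constant times $s^2t/n$.

For $2\le s\le3$, Fano's lemma gives the same order over the $p$ diagonal matrices obtained by adding $c\sqrt{t/n}$ to one diagonal entry of $I_p$.

Let $Y$ be a centered Gaussian vector with one of these covariances, and take $X_j=cY_j\phi_1$. This law lies in $\mathcal P(s)$. The full curves, and hence the data in (1), can be generated from $Y$. Compressing an estimator to the $\phi_1$ coordinates shows that $R(\widehat\Sigma)\gtrsim\rho_1$.

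*The lower bound $\rho_2$.* In (S.9), take $|A|=|B|=\lfloor s/2\rfloor$, $D=\lfloor\rho_2^{-1/r}\rfloor$ and
$$f_k=c(nL)^{-1/2}\sum_{a\le D}\omega_{ka}\phi_a,\qquad\omega_{ka}\in\{-1,1\}.$$
Then $\theta\asymp c\rho_2$ and $\theta\le c\rho_2\le cD^{-r}$, so (S.10) holds. Even if all the variables $y_{ij}$ are revealed, changing one sign gives Kullback–Leibler divergence $2c^2$. Assouad's lemma shows that estimating $(f_k)_{k\in B}$ has minimax mean squared error $\gtrsim\theta^2$. Applying $\widehat\Sigma-\Sigma$ to $u_A$ gives $R(\widehat\Sigma)\gtrsim\rho_2$. $\square$

**Proof of Theorem 2.** *Upper bound.* Choose $\delta$ so that $\max|\widehat N_{jk}-N_{jk}|\le\lambda/2$ on the event of Lemma A3. Let $\widehat G$ be the set of retained entries.

On this event, (S.6) shows that every retained entry has $\|\Sigma_{jk}\|_{\mathcal S}>\lambda/2$. By (S.8), each row and column of $\widehat G$ has at most $s+2\rho_{\rm E}/\lambda\le3s$ elements. Every discarded entry has $\|H\Sigma_{jk}\|\le\min(3\lambda/2,\|\Sigma_{jk}\|_{\mathcal S})$. The Schur test therefore gives
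$$\|\widehat\Sigma^{\rm E}-\Sigma\|\le\|S-H\Sigma\|_{(3s)}+\tfrac32s\lambda+\rho_{\rm E}+\|\Sigma-H\Sigma\|.$$
By Lemma A2, the right side has second moment $O(\rho_{\rm E}^2)$.

The error is always at most $1+2pZ_*^2|\mathcal H|^{1/2}$, whose $L^4$ norm is $O(p^2)$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(p^{-1})=O(\rho_{\rm E}^2)$ to the mean squared error.

*Lower bound.* By Theorem 1 we may assume $\rho_3\ge\rho_*$. Put $D_0=\rho_3^{-1/r}$, so that $\rho_3^2=s^2\sqrt{D_0t}/(nL)$. The inequalities $\rho_3\ge\rho_1$ and $\rho_3\ge\rho_2$ become
$$L\le\sqrt{D_0/t}\le s.$$
Let $D=\lfloor D_0\rfloor$, $P=\lfloor p/2\rfloor$, $h=\lfloor s/2\rfloor$, $\theta=c\rho_3$ and $\tau=\theta/h$. Since $r>1/2$,
$$L\le\min(D,4h),\qquad\theta^2D\le c^2,\qquad nL\tau^2\lesssim c^2\sqrt{Dt}.\tag{S.11}$$

Fix an entrywise estimator with risk $R$, and put $F_{kj}=\|\widehat\Sigma_{P+k,j}\phi_1\|$. Under the null model, $\sum_{k\le P}\mathbb E_0F_{kj}^2\le R^2$ for each $j\le P$. Averaging over subsets, we find $A$ and $B$ of size $h$ such that
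$$h^{-2}\sum_{j\in A,\,k\in B}\mathbb E_0F_{kj}^2\le R^2/P.\tag{S.12}$$

Let $f=D^{-1/2}\sum_{a\le D}\omega_a\phi_a$ with independent random signs. Since $\mathbb E\int f^4\le12$, the event $\int f^4\le24$ has probability at least $1/2$. Let $\pi$ be the law of $f$ given this event. We use (S.9) with $f_k=\tau\sqrt h\,f$ for all $k\in B$, which satisfies (S.10).

We first compare the law of one pair $(j,P+k)$, with $j\in A$ and $k\in B$, to its null law. This is a second moment calculation in the style of Ingster and Suslina (2003). Reveal $y_j$, after which the measurements on component $j$ carry no further information. Given the locations, let $v=(f(U_{i,P+k,l}))_{l\le L}$. The vector consisting of $y_j$ and the $L$ measurements on component $P+k$ is $N(0,I)$ under the null. Under $f$ it is $N(0,I+\Delta)$, where
$$\Delta=\begin{pmatrix}0&\tau v^{\rm T}\\ \tau v&h\tau^2vv^{\rm T}\end{pmatrix}.$$
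By (S.11), $h\tau^2\|v\|^2\le2\theta^2DL/h\le8c^2$. In particular, $\|\Delta\|<1$.

Define $v'$ and $\Delta'$ from an independent draw $f'\sim\pi$, and put $z=v^{\rm T}v'$. Given the locations, the null expectation of the product of the two likelihood ratios is
$$\det(I-\Delta\Delta')^{-1/2}=\{(1-\tau^2z)^2-h^2\tau^4z^2\}^{-1/2}\le1+\tau^2z+C\theta^2\tau^2z^2.$$
With $w=\langle f,f'\rangle$, averaging over locations gives $\mathbb Ez=Lw$ and $\mathbb Ez^2\le L^2w^2+24L$.

Let $\Lambda$ be the likelihood ratio of the $\pi$-mixture for this pair and all $n$ subjects. By (S.11),
$$\mathbb E_0\Lambda^2\le\mathbb E_{\pi\otimes\pi}\exp\big\{Cc^2\sqrt{Dt}\,(|w|+D^{-1})\big\}\le8p^{C'c^2}.$$
The last step removes the conditioning in $\pi$ at the cost of a factor 4, after which $w$ is an average of $D$ independent signs. Now $P/h^2\ge p/n\ge p^{1-1/\beta}$. For small $c$ we conclude that $\mathbb E_0\Lambda^2\le8P/h^2$.

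Finally, pair $(\widehat\Sigma-\Sigma)u_A$ with the unit vector whose components $P+k$, $k\in B$, equal $h^{-1/2}f$. This gives
$$\theta/2-R\le h^{-1}\sum_{j\in A,\,k\in B}\mathbb E_fF_{kj}.$$
Average over $\pi$. Because $F_{kj}$ depends on one pair only, its mixture expectation is at most $(8P/h^2)^{1/2}(\mathbb E_0F_{kj}^2)^{1/2}$. By (S.12), $\theta/2-R\le\sqrt8\,R$. Hence $R\ge c\rho_3/8$. $\square$

## C Computation and approximate sparsity

**Proof of Theorem 3.** Put
$$d_0=\frac{1+a_0-2b_0}{2r+1/2}>0,$$
so that $\rho_3=n^{-rd_0+o(1)}$. The ratio $\log\rho_*/\log n$ also converges. In view of Theorem 1, it suffices to rule out a polynomial-time estimator with risk $O(n^{-rd_0-\epsilon})$ for some $\epsilon>0$. Suppose that one exists.

*Step 1: from a hypergraph to an array.* Fix a large integer $w$ and set
$$n=N^w,\qquad m_1=\lfloor2b_0w\rfloor,\qquad m_2=\lfloor d_0w\rfloor,\qquad m=2m_1+m_2,\qquad k_N=\lfloor N^{1/2-1/w}\rfloor.$$
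Constants in this proof may depend on $w$. Choose $m$ disjoint vertex sets of size $N_0=\lfloor N/m\rfloor$. Collect them into three groups containing $m_1$, $m_1$ and $m_2$ sets. The indicators of the hyperedges with one vertex in each set form a $P\times P\times D$ array, where
$$P=N_0^{m_1}\le n^{2b_0},\qquad D=N_0^{m_2}\le n^{d_0}.$$

Under the null, its entries are independent fair bits. Under the alternative, given the clique, they equal one on a product set $A\times B\times C$ and are independent fair bits elsewhere. By Chebyshev's inequality, with probability tending to one each vertex set contains between $k_N/(2m)$ and $k_N$ clique vertices. Fix such a clique. Then $|A|\asymp|B|\asymp k_N^{m_1}=o(s)$ and $|C|\asymp k_N^{m_2}$.

*Step 2: from bits to Gaussian variables.* We use the device of Ma and Wu (2015). Let $\nu_0=1/\log N$. Let $g_0$ and $g_1$ be the densities of $N(0,1)$ and $N(\nu_0,1)$ conditioned on $|x|\le(\log N)/4$. For large $N$ we have $g_1\le2g_0$.

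Replace each one by a draw from $g_1$ and each zero by a draw from $2g_0-g_1$, using rejection sampling. A fair bit then produces a draw from $g_0$. Truncation changes each law by $e^{-\Omega(\log^2N)}$ in total variation. Up to a total variation error $o(1)$, we thus obtain independent variables
$$T_{jka}\sim N\big(\nu_0I\{(j,k,a)\in A\times B\times C\},\,1\big),$$
with all means zero under the null. Let $T_k=(T_{jka})_{j,a}\in\mathbb R^{PD}$.

*Step 3: from Gaussian variables to sampled curves.* Draw all locations, and draw independent standard normal variables $y_{ij}$ for $i\le n$ and $j\le P$. Generate the measurements on components $j\le P$ from $X_{ij}=y_{ij}/2$. Generate pure noise on components beyond $2P$.

For $k\le P$, define the $nL\times PD$ matrix
$$\Phi_k[(i,l),(j,a)]=y_{ij}\phi_a(U_{i,P+k,l}).$$
Apply (S.3) over $(i,l)$, conditionally on the $y_{ij}$. Since $\mathbb E\|(y_{ij})\|^2\lesssim n+P\lesssim n$,
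$$\mathbb E\max_k\|\Phi_k\|^2\lesssim nL+PD\log^2n\lesssim nL.$$
The last inequality holds because $2b_0+d_0<1+a_0$. Put $\lambda_0=(nL\log N)^{-1/2}$. With probability tending to one, $\lambda_0\|\Phi_k\|<1$ for every $k$; otherwise we stop and accept the null.

Take the vector of measurements on component $P+k$ to be
$$\lambda_0\Phi_kT_k+E_k,\qquad E_k\sim N(0,I-\lambda_0^2\Phi_k\Phi_k^{\rm T}),$$
with the $E_k$ drawn independently. Given the locations and the $y_{ij}$, these vectors are independent and Gaussian, with identity covariance and means $\lambda_0\Phi_k\mathbb ET_k$.

Up to a total variation error $o(1)$, the output therefore follows (1) and (S.9). It follows the null model if there is no clique. Otherwise,
$$f_k=\lambda_0\nu_0|A|^{1/2}\sum_{a\in C}\phi_a\quad(k\in B),\qquad\theta^2=\lambda_0^2\nu_0^2|A||B||C|.$$
The construction takes polynomial time and does not use $A$, $B$ or $C$.

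*Step 4: the test.* Let $\theta_0=\lambda_0\nu_0\{k_N/(2m)\}^{m/2}$, so that $\theta_0\le\theta\lesssim\theta_0$. The ratio $m/w$ is at most $4b_0+d_0$ and tends to this value as $w\to\infty$. Also $-1-a_0+2b_0+d_0/2=-2rd_0$. Hence
$$\theta_0=n^{-rd_0-e_w+o(1)},$$
where $e_w>0$ and $e_w\to0$ as $w\to\infty$. In particular $\theta=o(D^{-r})$, so (S.10) holds and the law lies in $\mathcal P(s)$.

Choose $w$ so that $e_w<\epsilon$. By Markov's inequality, the estimator has error $o_P(\theta_0)$ under both hypotheses, uniformly over the cliques fixed in Step 1. Reject the null if the $PD\times P$ matrix with entries $\langle\phi_a,\widehat\Sigma_{P+k,j}\phi_1\rangle$ has operator norm greater than $\theta_0/4$. The population version has norm zero under the null and $\theta/2\ge\theta_0/2$ under the alternative. Both error probabilities tend to zero, which contradicts the HPC conjecture. $\square$

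**Proof of Theorem 4.** Regard $\rho\in\{\rho_*,\rho_{\rm E}\}$ as a continuous increasing function of $s$. The equation $s^{1-q}\rho(s)^q=s_0$ has a unique solution. Since $\rho\ge\rho_1$, this solution satisfies $s\le s_0(n/t)^{q/2}$, and so $s^2t^\kappa\le n$. It follows that $\rho(s)\le1$ and $s\ge s_0\ge2$. Thus Condition 3 holds.

Substituting $s=(s_0/\rho^q)^{1/(1-q)}$ in (2) shows that $\rho\ge\rho_i(s)$ exactly when $\rho$ is at least the $i$th quantity in (5), with equality in one if and only if in the other. Hence $\rho(s)$ equals the stated rate.

For the upper bounds, take $G_0=\{(j,k):\|\Sigma_{jk}\|_{\mathcal S}>\rho/s\}$. Each row and column of $G_0$ has at most $s_0(s/\rho)^q=s$ elements, and
$$\|\Sigma-\Sigma_{G_0}\|_1\le s_0(\rho/s)^{1-q}=\rho.$$
This is (S.8), under which both upper bounds were proved.

For the lower bounds, it remains to check that the laws used above belong to $\mathcal P_q(s_0)$. In each of them, a diagonal entry contributes at most $1\le s_0/2$ to $\sum_k\|\Sigma_{jk}\|_{\mathcal S}^q$. In the family used for $\rho_1$, the off-diagonal entries of a row contribute at most $s(c^2\rho/s)^q=c^{2q}s_0$.

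In each use of (S.9), the norms $\|f_k\|$ are equal and $|A|\asymp|B|$. The off-diagonal entries then have norm $O(\theta/|B|)$ and contribute
$$O(|B|^{1-q}\theta^q)=O\{s_0(\theta/\rho)^q\}.$$
We have $\theta\le c\rho$ in Section B and $\theta=o(\rho_{\rm E})$ in the proof of Theorem 3. For small $c$ and large $n$, every off-diagonal contribution is therefore at most $s_0/2$. $\square$
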